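\documentclass[aps,pra,notitlepage,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}
\newcommand{\nand}{\textsc{nand}}

\begin{document}
\title{Fault-Tolerant Neural Networks from Random Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can neurons with failing synapses and noisy outputs compute with arbitrarily small error?
Zlokapa et al.\ answered this question by placing the biological grid code inside a fault-tolerant Boolean construction.
Here, we give a short, self-contained proof of their threshold theorem.
Every gate becomes a single layer of identical six-synapse neurons, the layers are joined by random matchings, and the spread of errors is controlled by two union bounds.
The proof needs no analog code, concatenation, expander graph, or earlier threshold theorem.
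It simulates $N$ gates with error $\epsilon$ using $\mathcal{O}(N\log(N/\epsilon))$ neurons and, with a larger constant number of synapses, tolerates any failure probability below one and any amount of Gaussian noise.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The theory of fault-tolerant computation began with an idealized nervous system.
Von Neumann proposed carrying each bit on a bundle of wires and following each gate by a \emph{restoring organ}, which shuffles the wires and takes local majority votes~\cite{vonneumann}.
His analysis treated the shuffles as random and was partly heuristic.
Dobrushin and Ortyukov gave a rigorous probabilistic construction with logarithmic overhead~\cite{dobrushin}.
Pippenger made it explicit using \emph{compressors}, expander-like graphs on which majority voting shrinks every sufficiently small set of errors~\cite{pippenger}; this is the proof usually presented today~\cite{gacs}.

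Neurons differ from Boolean gates in that they suffer analog as well as digital errors.
Maass simulated Boolean circuits by noisy spiking neurons~\cite{maass}, and recent work examines replicated threshold units~\cite{norton} and language models trained under faults~\cite{mccourt}.
We consider the setting of Zlokapa, Tan, Martyn, Fiete, Tegmark, and Chuang~\cite{zlokapa}, in which (1) every synapse fails with probability $p$, (2) every neuron's output carries Gaussian noise of standard deviation $\sigma$, and (3) the number of synapses per neuron is bounded.
Their main theorem states that, below nonzero thresholds $p_0$ and $\sigma_0$, a formula of $N$ gates can be evaluated with error $\epsilon$ by $\mathcal{O}(N\,\mathrm{polylog}(N/\epsilon))$ such neurons.
We prove it in the following sharper form:

\begin{quote}
\textbf{Neural Network Fault-Tolerance.}
Let $p<p_0=5\times10^{-5}$ and $\sigma<\sigma_0=1/25$.
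For every Boolean formula with $N$ gates from a fixed finite basis and every $0<\epsilon\le 1/2$, some network of $\mathcal{O}(N\log(N/\epsilon))$ faulty neurons evaluates the formula with error probability at most $\epsilon$ on every input.
Each neuron has at most six incoming synapses and a bounded number of outgoing ones.
\end{quote}

The argument of Ref.~\cite{zlokapa} encodes signals in the grid code, decodes them with sine and cosine neurons, estimates the error of the resulting \nand{} gate by central-limit approximations, and finally invokes the threshold theorem of Evans and Pippenger~\cite{evans}.
The shortest alternative we know of is to regard a neuron as a noisy gate and follow Refs.~\cite{pippenger,gacs}.
Written out in full, that route requires restoring organs, a proof that compressors exist, and a treatment of the correlations that arise when one noisy output reaches several neurons.

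Three observations remove these three ingredients.
First, a single neuron can evaluate \nand{} and correct a wrong input at once, so no restoring organ is needed.
Second, the wiring need not handle every pattern of errors, only the pattern that occurs.
We cover the errors by \emph{marks} that do not depend on the input, so that one average over random wirings serves all inputs, and no compressor is needed.
Third, if bundles are joined by perfect matchings, then no two neurons of a bundle hear the same noise.

Bundles and random permutations are von Neumann's ideas, and it is standard to treat every possibly corrupted signal as wrong~\cite{pippenger,gacs}.
Our wiring is a random lift of a graph in the sense of Amit and Linial~\cite{amit}.
The closest arguments are the probabilistic construction of Ref.~\cite{dobrushin}, which we know through its abstract and later accounts, and the storage of one bit in randomly wired layers of logarithmic width by Makur, Mossel, and Polyanskiy~\cite{makur}.
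Our contribution is an arrangement of these ideas in which the neural theorem follows from two short estimates, \cref{eq:disturbed,eq:exposed}.

The paper is organized as follows.
\Cref{sec:neuron} fixes the model and analyzes one neuron.
\Cref{sec:circuits} assembles the network and completes the proof.
\Cref{sec:strong}, which the theorem does not depend on, shows that the small values of $p_0$ and $\sigma_0$ come only from using six synapses.
We close in \cref{sec:conclusion} with the scope of the result.

\section{Fault-tolerance against a single wrong input}
\label{sec:neuron}

We first state the model (\cref{sec:model}) and then describe the only type of computing neuron that we use (\cref{sec:nand}).

\subsection{Overview of the noise model}
\label{sec:model}

A network is a directed acyclic graph of neurons and synapses.
Each neuron $u$ has a \emph{state} $y_u\in\{0,1\}$ and outputs $y_u+\xi_u$, where $\xi_u$ is Gaussian with mean zero and variance $\sigma^2$.
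The synapse from $u$ to $v$ multiplies this output by $s_{uv}$, which is $0$ with probability $p$ and $1$ otherwise.
All the variables $\xi_u$ and $s_{uv}$ are independent.
Every neuron $v$ other than an input neuron applies a step activation function,
\begin{equation}
\label{eq:neuron}
y_v=1 \iff \sum_{u\to v}s_{uv}\,(y_u+\xi_u)<\theta .
\end{equation}
That is, its weights are $-1$ and its bias is $\theta$.
Step activations are also used in Ref.~\cite{zlokapa}.
We call the neurons $u$ in this sum the \emph{sources} of $v$.

As in Refs.~\cite{vonneumann,zlokapa}, data enter and leave in encoded form.
The state of an input neuron is set to an input bit or to the constant $1$; its output and synapses are as noisy as any others.
The answer is the majority of a designated bundle of outputs, each rounded to the nearest bit.
Some redundancy here is unavoidable: a lone output neuron with $D$ synapses loses all of them with probability $p^D$, however large the network.

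\subsection{The error-correcting NAND neuron}
\label{sec:nand}

Give a neuron six sources, three whose state should be a bit $a$ and three whose state should be a bit $b$, and set $\theta=9/2$.
Without errors, the sum in \cref{eq:neuron} is $3(a+b)\in\{0,3,6\}$.
The neuron then takes the state $\nand(a,b)$, with a margin of at least $3/2$.

Call the neuron \emph{disturbed} if one of its six synapses fails or if $|\sum_{u\to v}\xi_u|\ge1/2$.
This event does not involve the states.
In an undisturbed neuron, the noise moves the sum by less than $1/2$, and one wrong source state moves it by $1$.
Together they stay within the margin, which proves the following:
\begin{quote}
\textbf{Local Correction.}
An undisturbed neuron has the correct state whenever at most one of its sources has the wrong state.
\end{quote}
A centered Gaussian $Z$ of variance at most $\tau^2$ satisfies $\Pr[|Z|\ge t]\le2e^{-t^2/(2\tau^2)}$.
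Taking $\tau^2=6\sigma_0^2$ gives
\begin{equation}
\label{eq:eta}
\Pr[\text{disturbed}]\le 6p_0+2e^{-1/(48\sigma_0^2)}<\eta:=\frac1{2700}.
\end{equation}

\section{Reliable circuits from randomly matched bundles}
\label{sec:circuits}

We now wire these neurons together (\cref{sec:wiring}), show that errors are unlikely to accumulate in any one bundle (\cref{sec:bundle}), and sum over bundles (\cref{sec:network}).

\subsection{Neural network implementation of a formula}
\label{sec:wiring}

Rewrite the formula as a circuit of two-input \nand{} gates, replacing each original gate by a subcircuit of constant size.
Implement negation as $\nand(a,1)$ with a fresh constant input, and distribute repeated variables through trees of double negations.
The resulting circuit has bounded fan-out and $n=\mathcal{O}(N)$ nodes, inputs included, and each gate has two distinct predecessors.

Let
\begin{equation}
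k=\lceil\log_2(7n/\epsilon)\rceil,\qquad w=450k.
\end{equation}
Replace each node by three \emph{bundles} of $w$ neurons, all of which should hold the value of that node.
The \emph{parents} of a gate's bundle are the six bundles of the gate's two predecessors.
Join each such bundle to each of its parents by a perfect matching of $w$ synapses.

This is the entire construction.
Every neuron of a gate has exactly the six sources required in \cref{sec:nand}, fan-out is three times that of the circuit, and there are $3nw=\mathcal{O}(N\log(N/\epsilon))$ neurons.
For the analysis, we choose the matchings uniformly at random, independently of each other and of the noise.
They will be fixed at the end.

To track errors, we mark neurons, working forward from the inputs.
Input neurons are unmarked.
Call any other neuron \emph{exposed} if at least two of its sources are marked, and \emph{mark} it if it is disturbed or exposed.
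The marks depend on the wiring and the noise, but not on the input.
By Local Correction and induction, \emph{every unmarked neuron has the correct state on every input}.

\subsection{Reliability of a single bundle}
\label{sec:bundle}

Call a bundle \emph{bad} if at least $2k$ of its neurons are marked.
A bad bundle $B$ belongs to a gate, and it contains $k$ disturbed neurons or $k$ exposed neurons.
We bound each possibility by summing over the $\binom wk\le(ew/k)^k=(450e)^k$ sets of $k$ neurons in $B$.

First, consider disturbed neurons.
Whatever the matchings are, different neurons of $B$ have disjoint sets of sources, so they are disturbed independently.
By \cref{eq:eta}, the probability that at least $k$ of them are disturbed is at most
\begin{equation}
\label{eq:disturbed}
\binom wk\eta^k\le\Big(\frac e6\Big)^k<2^{-k}.
\end{equation}

Second, consider exposed neurons.
The marks in the parents of $B$ are determined by earlier parts of the network, so they are independent of the six matchings into $B$.
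Condition on these marks, and suppose that no parent is bad.
If a parent has $t<2k$ marks, the probability that its matching pairs $m$ specified neurons of $B$ with marked neurons is
\begin{equation}
\label{eq:matching}
\frac{t(t-1)\cdots(t-m+1)}{w(w-1)\cdots(w-m+1)}\le\Big(\frac{2k}w\Big)^m=225^{-m}.
\end{equation}
If $k$ specified neurons are exposed, then for each of them we can name a pair of parents, out of $\binom62=15$ pairs, in both of which its source is marked.
Each of the $15^k$ ways of naming the pairs specifies $m_j$ neurons for the $j$th matching, with $m_1+\dots+m_6=2k$.
The matchings are independent, so by \cref{eq:matching} the probability that at least $k$ neurons are exposed is at most
\begin{equation}
\label{eq:exposed}
\binom wk\,15^k\,225^{-2k}\le\Big(\frac{2e}{15}\Big)^k<2^{-k}.
\end{equation}
Adding the two estimates, which requires no independence between them, we obtain
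\begin{equation}
\label{eq:bundle}
\Pr[B\text{ is bad but no parent is bad}]\le2\cdot2^{-k}.
\end{equation}

\subsection{Reliability of the whole network}
\label{sec:network}

Read the answer from one bundle of the circuit's output node.
Let $E$ be the event that some bundle is bad, or that at least $k$ neurons $u$ of the output bundle have $|\xi_u|\ge1/2$.
If $E$ does not occur, then fewer than $2k+k<w/2$ rounded outputs are wrong, and the answer is correct on every input.

If any of the $3n$ bundles is bad, then the first bad bundle in a topological order has no bad parent.
By \cref{eq:bundle}, this has probability at most $6n\cdot2^{-k}$.
The events $|\xi_u|\ge1/2$ are independent and have probability at most $2e^{-1/(8\sigma_0^2)}<\eta$, so \cref{eq:disturbed} also bounds the second part of $E$.
Hence
\begin{equation}
\Pr[E]\le(6n+1)\,2^{-k}\le\epsilon .
\end{equation}
This probability is an average over wirings, so some fixed wiring has $\Pr[E]\le\epsilon$ over the noise alone.
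Since $E$ does not depend on the input, that wiring serves all inputs.
This proves neural network fault-tolerance as stated in \cref{sec:intro}.\hfill$\square$

\section{Fault-tolerance against strong noise}
\label{sec:strong}

Reference~\cite{zlokapa} also gives numerical evidence that neurons with thousands of synapses can tolerate the biological noise levels $p\approx\sigma\approx1/2$.
Our proof yields a rigorous statement of this kind when three is replaced by a larger constant:
\begin{quote}
\textbf{Arbitrary Thresholds.}
For any $p_0<1$ and $\sigma_0<\infty$ there is a constant $d$ such that, whenever $p\le p_0$ and $\sigma\le\sigma_0$, a formula of $N$ gates can be evaluated with error at most $\epsilon$ by $\mathcal{O}(d^3N\log(dN/\epsilon))$ neurons with at most $2d$ incoming and $\mathcal{O}(d)$ outgoing synapses each.
Here the bias is tuned to $p$, and the answer is the bit nearest to the mean output of one bundle.
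\end{quote}

Use $d$ bundles per node, each of $w=50d^2k$ neurons, where now $k=\lceil\log_2((2dn+1)/\epsilon)\rceil$.
Match each bundle of a gate to its $2d$ parents, and set $\theta=3\mu/2$ with $\mu=d(1-p)$.
For $\mu>2$, Appendix~\ref{app:strong} redefines ``disturbed,'' again using only a neuron's synapses and the noise of its sources, so that Local Correction holds and
\begin{equation}
\label{eq:strong}
\Pr[\text{disturbed}]\le8\exp\left[-\frac{(\mu/2-1)^2}{d(1+4\sigma^2)}\right].
\end{equation}
This bound increases with $p$ and $\sigma$ and decays exponentially in $d$.
We may therefore choose $d\ge\sigma_0$, with $d(1-p_0)>2$, so that it is at most $1/(300d^2)$ for all $p\le p_0$ and $\sigma\le\sigma_0$.

Now $\binom wk\le(50ed^2)^k$, so \cref{eq:disturbed} still gives $(e/6)^k$.
There are at most $2d^2$ pairs of parents, so \cref{eq:exposed} becomes
\begin{equation}
\binom wk(2d^2)^k(25d^2)^{-2k}\le\Big(\frac{4e}{25}\Big)^k<2^{-k}.
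\end{equation}
If the output bundle is not bad, its mean state is within $2k/w<1/4$ of the correct bit.
Its mean noise has variance $\sigma^2/w\le1/(50k)$, and so reaches magnitude $1/4$ with probability at most $2e^{-50k/32}<2^{-k}$.
The total failure probability is at most $(2dn+1)2^{-k}\le\epsilon$, and we fix the wiring as before.\hfill$\square$

For $p_0=\sigma_0=1/2$, it suffices to take $d=700$: the bound in \cref{eq:strong} is then below $4\times10^{-9}$, while $1/(300d^2)>6\times10^{-9}$.

\section{Concluding remarks}
\label{sec:conclusion}

We have obtained neural network fault-tolerance from one margin calculation and two union bounds.
No compressor is concealed in the argument.
In fact, no choice of the six matchings protects a bundle against all patterns of marks: three disjoint pairs of parents, none of them bad, can always be marked so as to expose $3(2k-1)$ neurons.
The proof uses only that the marks are independent of the matchings they are about to cross.

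The wiring is not explicit, but it is easy to sample.
If the network is built for error $\epsilon^2$, then by Markov's inequality all but a fraction $\epsilon$ of the wirings have error at most $\epsilon$.
The proof of \cref{sec:circuits} also covers the variant of synaptic failure in Ref.~\cite{zlokapa} in which a neuron's entire output is set to zero with probability $p$.
Disjoint sets of sources still give independent disturbances, and an output neuron is misread with probability at most $p_0+2e^{-1/(8\sigma_0^2)}<\eta$.

Reference~\cite{zlokapa} turns to the grid code because averaging $w$ copies of a real number reduces its noise only to $\sigma/\sqrt w$.
This is no obstacle for Boolean formulas, where the noise need only stay within a fixed margin.
Our constants are far too large to describe a brain, and we do not address that paper's separate results on the grid code and on real-valued signals.
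The threshold theorem itself, however, requires only repetition, a step activation, and random connections.

\appendix

\section{Detailed analysis of the neuron under strong noise}
\label{app:strong}

Here we prove the two properties of the neuron used in \cref{sec:strong}.
It has $d$ sources that should hold $a$ and $d$ that should hold $b$.
Let $U_{ab}$ be the sum in \cref{eq:neuron} when all of them do.
Its mean is $\mu(a+b)$, which lies on the correct side of $\theta=3\mu/2$ with a margin of at least $\mu/2$.
Call the neuron \emph{disturbed} if
\begin{equation}
|U_{ab}-\mu(a+b)|\ge t:=\mu/2-1
\end{equation}
for at least one of the four pairs $(a,b)$.
Because all four pairs are included, this event does not involve the actual states.
One wrong source state changes the sum by at most $1$, so Local Correction holds.

Hoeffding's lemma~\cite{hoeffding} states that $\mathbb{E}\,e^{\lambda(X-\mathbb{E}X)}\le e^{\lambda^2/8}$ for every random variable $X\in[0,1]$ and every real $\lambda$.
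Consider one term $T=s(y+\xi)$ of $U_{ab}$, with $y\in\{0,1\}$ fixed.
Averaging first over $\xi$, and then applying the lemma to $X=sy$, gives
\begin{equation}
\begin{aligned}
\mathbb{E}\,e^{\lambda(T-\mathbb{E}T)}
&=\mathbb{E}\,e^{\lambda(X-\mathbb{E}X)+\lambda^2\sigma^2s/2}\\
&\le e^{\lambda^2(1+4\sigma^2)/8}.
\end{aligned}
\end{equation}
The $2d$ terms are independent.
By Markov's inequality, a deviation of $U_{ab}$ by at least $t$ in a given direction therefore has probability at most $\exp[-\lambda t+\lambda^2d(1+4\sigma^2)/4]$ for every $\lambda>0$.
Taking $\lambda=2t/[d(1+4\sigma^2)]$ and summing over the two directions and four pairs proves \cref{eq:strong}.

\end{document}
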